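\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bH}{\mathbf{H}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\tp}{^{\mathrm{T}}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Separation of an exponential signal from harmonic noise in Singular
Spectrum Analysis: a proof without perturbation expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ivanova and Nekrutkin (arXiv:1709.08651) proved that Singular Spectrum Analysis
(SSA) extracts a discretized exponential signal from a harmonic noise of small
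fixed amplitude with uniform error $O(1/N)$, where $N$ is the length of the
series. Their proof rests on perturbation expansions of spectral projections.

We derive this theorem from the two equations that define a pair of singular
vectors, using only the sum of a geometric progression and the Cauchy--Schwarz
inequality. The resulting bound is explicit and holds for every series length and
every window length. As complements, we find the critical amplitude of the noise
and recover the behavior of the errors for the exponential signal with a fixed
time step.
\end{abstract}

\section{Introduction}

We first recall the construction; see \cite{GNZh01} for a general account of SSA.
Take a signal $x_0,\ldots,x_{N-1}$, a noise $e_0,\ldots,e_{N-1}$ and a window
length $1<L<N$, and put $K=N+1-L$. The trajectory matrices of the signal, of the
noise and of the observed series $f_n=x_n+\delta e_n$ are
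\[
\bH=(x_{k+m}),\qquad \bE=(e_{k+m}),\qquad \bX=\bH+\delta\bE,
\qquad 0\le k<L,\quad 0\le m<K .
\]
In this paper $\bH$ always has rank one. Let $s=\|\bX\|$ be the largest singular
value of $\bX$, and let $U\in\mathbb{R}^L$, $V\in\mathbb{R}^K$ be any unit vectors
with
\begin{equation}\label{eq:svd}
\bX V=sU,\qquad \bX\tp U=sV .
\end{equation}
SSA estimates $x_j$ by the mean of the matrix $UU\tp\bX=sUV\tp$ over the
anti-diagonal $k+m=j$. Hence the \emph{reconstruction error} $r_j$ is the mean of
\[
\Delta=sUV\tp-\bH
\]
over this anti-diagonal. In particular, $|r_j|\le\|\Delta\|_{\max}$, where
$\|\cdot\|_{\max}$ denotes the largest modulus of an entry of a matrix or a
vector. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix and the
Euclidean norm of a vector.

Ivanova and Nekrutkin \cite{IN17} studied these errors for the noise
\[
e_n=\cos(\xi n+\varphi),\qquad \xi\in(0,\pi),\quad \varphi\in[0,2\pi),
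\]
when $\delta$ is fixed, $N\to\infty$ and $L/N\to\alpha\in(0,1)$. They compared two
signals, both with $a>1$.
\begin{enumerate}
\item For the discretized signal $x_n=a^{nT/N}$ with a fixed $T>0$, there is
$\delta^*>0$ such that $\max_j|r_j|=O(1/N)$ whenever $|\delta|<\delta^*$. This is
their main theorem \cite[theor.~3.4]{IN17}.
\item For the signal $x_n=a^n$, the errors $r_j$ tend to zero if $N-j\to\infty$,
but the last errors have no limit \cite[sect.~2]{IN17}.
\end{enumerate}

The difficulty in the first model is that $\|\bH\|$ and $\|\delta\bE\|$ both have
order $N$, so the relative size of the perturbation does not tend to zero. The
proof in \cite{IN17} starts from a nonlinear approximation of the projection
$UU\tp$, taken from \cite[theor.~2.5]{N10} and based on the expansions of Kato
\cite{Kato66}. It then expands an inverse matrix into a Neumann series and
estimates the resulting matrix products one by one. The approach of \cite{N10} was
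later applied to the linear signal \cite{ZN22} and to the robustness of SSA
\cite{N24}. We know of no other proof of the theorem.

There is also a general theory of entrywise perturbation. The deterministic bound
of Fan, Wang and Zhong \cite[theor.~1.1]{FWZ} depends on the noise only through
its norms, and gives here a relative error $O(|\delta|)$ that does not decrease
with $N$. Tran and Vu \cite{TV25} obtain finer entrywise bounds for low-rank
approximations, again by means of power series.

Our proof does not approximate $U$ and $V$ at all. An exact identity expresses
$\Delta$ through the vectors $\bE V$ and $\bE\tp U$, and \eqref{eq:svd} bounds
each of these two vectors by a small term plus a fraction of the other one. Adding
the two bounds finishes the argument.

Several ingredients are borrowed. The passage from $r_j$ to $\|\Delta\|_{\max}$
and the boundedness of the sums in \eqref{eq:orth} below are used in \cite{IN17};
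the latter is a form of the approximate weak separability of \cite{GNZh01}.
Substituting the eigenvector equation in order to estimate coordinates is a
standard device, see \cite{AFWZ,CCFM}, and a max-norm weighted by the two
dimensions appears in \cite{FWZ}. The principle that a large noise is harmless if
it acts weakly on the singular vectors of the signal underlies \cite{OVW}.

Section~\ref{sect:rank1} contains the identity. The main theorem is proved in
Section~\ref{ssect:main}, see Theorem~\ref{theor:main}, with $\delta^*=1/2$ and an
explicit bound for all $N$ and $L$. The rest of the paper consists of complements,
which that proof does not use. Section~\ref{ssect:range} finds the largest
possible $\delta^*$, and Section~\ref{sect:an} applies the same identity to the
second model.

All asymptotic statements refer to $N\to\infty$ and $L/N\to\alpha\in(0,1)$, with
the other parameters fixed.

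\section{Reconstruction errors for a signal of rank one}
\label{sect:rank1}

\begin{lemma}\label{lem:identity}
If $\bH$ has rank one, then
\begin{equation}\label{eq:identity}
s\Delta=\delta\Big((\bE V)(\bX\tp U)\tp+(\bH V)(\bE\tp U)\tp
-(U\tp\bE V)\,\bH\Big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:svd},
\[
s^2UV\tp=(\bX V)(\bX\tp U)\tp
=\delta(\bE V)(\bX\tp U)\tp+\delta(\bH V)(\bE\tp U)\tp+(\bH V)(\bH\tp U)\tp .
\]
Write $\bH=WZ\tp$ with vectors $W$ and $Z$. Then the last term equals
\[
(Z\tp V)(U\tp W)\,WZ\tp=(U\tp\bH V)\,\bH=(s-\delta\,U\tp\bE V)\,\bH .
\]
Subtracting $s\bH$ from both sides gives \eqref{eq:identity}.
\end{proof}

\section{Reconstruction errors for the discretized signal}
\label{sect:discr}

Let $x_n=a^{nT/N}$ and $e_n=\cos(\xi n+\varphi)$. Put $A=a^T$, so that
$1\le x_n\le A$, and denote
\[
C=\frac{A}{\sin(\xi/2)},\qquad R=\sqrt{LK},\qquad
p=\sqrt{L}\,\|\bE V\|_{\max},\qquad q=\sqrt{K}\,\|\bE\tp U\|_{\max}.
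\]
For a matrix $\mathbf{B}$ with $M$ columns and a vector $Y\in\mathbb{R}^M$, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\|\mathbf{B}Y\|_{\max}\le\sqrt{M}\,\|\mathbf{B}\|_{\max}\|Y\|
\le M\,\|\mathbf{B}\|_{\max}\|Y\|_{\max}.
\end{equation}

\subsection{The uniform bound in the case $|\delta|<1/2$}
\label{ssect:main}

\begin{lemma}\label{lem:pq}
If $|\delta|<1/2$, then
\[
s\ge(1-|\delta|)R\qquad\text{and}\qquad p+q\le\frac{C\,(L+K)}{(1-2|\delta|)R}\,.
\]
\end{lemma}

\begin{proof}
All entries of $\bX$ are at least $1-|\delta|$. Multiplying $\bX$ on both sides by
unit vectors with equal positive coordinates, we obtain the bound for $s$.

Put $b=a^{T/N}$. Each entry of $\bE\bH\tp$ is the real part of a geometric sum
with ratio $be^{i\xi}$, and $|be^{i\xi}-1|\ge|e^{i\xi}-1|=2\sin(\xi/2)$.
Therefore, for $0\le k,n<L$,
\[
\bigg|\sum_{m=0}^{K-1}b^{\,n+m}\cos\big(\xi(k+m)+\varphi\big)\bigg|
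\le\frac{b^{\,n}+b^{\,n+K}}{2\sin(\xi/2)}\le C,
\]
because $n+K\le N$. The same holds with $L$ and $K$ interchanged, so
\begin{equation}\label{eq:orth}
\|\bE\bH\tp\|_{\max}\le C,\qquad \|\bE\tp\bH\|_{\max}\le C .
\end{equation}

Now apply $\bE$ to the second equation in \eqref{eq:svd} and $\bE\tp$ to the first
one:
\begin{equation}\label{eq:loop}
s\,\bE V=\bE\bH\tp U+\delta\,\bE(\bE\tp U),\qquad
s\,\bE\tp U=\bE\tp\bH V+\delta\,\bE\tp(\bE V).
\end{equation}
By \eqref{eq:cs}, \eqref{eq:orth} and $\|\bE\|_{\max}\le1$, these equations yield
\[
sp\le CL+|\delta|R\,q,\qquad sq\le CK+|\delta|R\,p .
\]
Add the two inequalities and use $s-|\delta|R\ge(1-2|\delta|)R$.
\end{proof}

\begin{theorem}\label{theor:main}
Let $f_n=a^{nT/N}+\delta\cos(\xi n+\varphi)$ with $a>1$, $T>0$, $\xi\in(0,\pi)$,
$\varphi\in[0,2\pi)$ and $|\delta|<1/2$. Then for all $N$ and $L$
\begin{equation}\label{eq:main}
\max_{0\le j<N}|r_j|\le
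\frac{5\,|\delta|\,a^{2T}}{(1-2|\delta|)\sin(\xi/2)}
\left(\frac1L+\frac1K\right).
\end{equation}
In particular, if $L=\alpha N+o(N)$ with $0<\alpha<1$, then $r_j=O(1/N)$ uniformly
in $0\le j<N$.
\end{theorem}

\begin{proof}
By \eqref{eq:cs}, $\|\bX\tp U\|_{\max}\le(A+|\delta|)\sqrt{L}$ and
$\|\bH V\|_{\max}\le A\sqrt{K}$. Also $|U\tp\bE V|\le\|\bE V\|\le p$. Thus the
entries of the three terms in the parentheses in \eqref{eq:identity} are bounded
by $(A+|\delta|)p$, $Aq$ and $Ap$, and for any $\delta$
\begin{equation}\label{eq:Delta_pq}
s\,\|\Delta\|_{\max}\le|\delta|\,(2A+|\delta|)\,(p+q).
\end{equation}
For $|\delta|<1/2$ we have $2A+|\delta|\le5A/2$ and $s\ge R/2$. Hence
$\|\Delta\|_{\max}\le5|\delta|A(p+q)/R$, and Lemma~\ref{lem:pq} gives
\eqref{eq:main}.
\end{proof}

The convergence of the signal subspaces \cite[theor.~3.3]{IN17}, which the proof
above did not need, follows as well.

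\begin{corollary}\label{cor:proj}
Let $\bP$ be the orthogonal projection on the column space of $\bH$. If
$|\delta|<1/2$, then $\|UU\tp-\bP\|=O(1/N)$.
\end{corollary}

\begin{proof}
This norm is the sine of the angle between two lines and equals $\|(\bI-\bP)U\|$.
Since $s(\bI-\bP)U=\delta(\bI-\bP)\bE V$, it is at most $|\delta|p/s=O(1/N)$.
\end{proof}

\subsection{The critical amplitude of the noise}
\label{ssect:range}

One expects the first singular triple to describe the signal as long as $\|\bH\|$
exceeds $\|\delta\bE\|$; compare the discussion of strong separability in
\cite{GNZh01}. Taking Euclidean norms in \eqref{eq:loop} confirms this. Denote
\[
\delta_c=\frac{1}{T\ln a}
\sqrt{\frac{(a^{2\alpha T}-1)(a^{2(1-\alpha)T}-1)}{\alpha(1-\alpha)}}\,,
\]
and note that $\delta_c>2$.

\begin{proposition}\label{prop:range}
If $|\delta|<\delta_c$, then $\max_j|r_j|=O(1/N)$ and $\|UU\tp-\bP\|=O(1/N)$. If
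$|\delta|>\delta_c$, then $\liminf_{N\to\infty}\max_j|r_j|\ge1$.
\end{proposition}

\begin{proof}
Put $\sigma=\|\bH\|$ and $\nu=\|\bE\|$. From
$\sigma^2=\sum_{k<L}a^{2kT/N}\sum_{m<K}a^{2mT/N}$ we get $\sigma\sim\delta_cR/2$.
Next, $\bE=\mathbf{Q}_1\mathbf{Q}_2\tp$, where $\mathbf{Q}_1$ has rows
$(\cos(\xi k+\varphi),-\sin(\xi k+\varphi))$ and $\mathbf{Q}_2$ has rows
$(\cos\xi m,\sin\xi m)$. Since $e^{2i\xi}\ne1$, the $2\times2$ Gram matrices of
$\mathbf{Q}_1$ and $\mathbf{Q}_2$ are $(L/2)\bI+O(1)$ and $(K/2)\bI+O(1)$, and so
$\nu\sim R/2$.

By \eqref{eq:orth}, the spectral norms of $\bE\bH\tp$ and $\bE\tp\bH$ do not
exceed $CN$. Hence $\bX\bX\tp=\bH\bH\tp+\delta^2\bE\bE\tp+O(N)$ in the spectral
norm. The first two terms are positive semidefinite, so
\[
s\ge\max(\sigma,|\delta|\nu)-O(1).
\]

Let $|\delta|<\delta_c$. Then $s-|\delta|\nu\ge cN$ for some $c>0$ and all large
$N$, while \eqref{eq:loop} gives
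\[
(s-|\delta|\nu)\big(\|\bE V\|+\|\bE\tp U\|\big)\le2CN .
\]
Thus $\|\bE V\|$ and $\|\bE\tp U\|$ are bounded. By \eqref{eq:loop} and the first
inequality in \eqref{eq:cs},
\[
sp\le CL+|\delta|R\,\|\bE\tp U\|=O(N),\qquad
sq\le CK+|\delta|R\,\|\bE V\|=O(N).
\]
So $p+q=O(1)$, and both assertions follow from \eqref{eq:Delta_pq} and the proof
of Corollary~\ref{cor:proj}.

Let $|\delta|>\delta_c$. Now $s-\sigma\ge cN$ for some $c>0$ and all large $N$.
Applying $\bH$ and $\bH\tp$ to \eqref{eq:svd}, we find in the same way that
\[
(s-\sigma)\big(\|\bH V\|+\|\bH\tp U\|\big)\le2|\delta|CN .
\]
Hence $U\tp\bH V=O(1)$. Since $\bH$ is constant on anti-diagonals and $s=O(N)$,
\[
\sum_{k,m}r_{k+m}\,x_{k+m}=\operatorname{tr}(\Delta\bH\tp)
=s\,U\tp\bH V-\sigma^2=-\sigma^2+O(N).
\]
As $1\le x_n\le x_n^2$, the modulus of the left-hand side is at most
$\sigma^2\max_j|r_j|$. Therefore $\max_j|r_j|\ge1-O(1/N)$.
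\end{proof}

Thus $\delta_c$ is the largest admissible value of $\delta^*$ in
\cite[theor.~3.4]{IN17}. We make no claim about the case $|\delta|=\delta_c$.

\section{Reconstruction errors for the signal with a fixed step}
\label{sect:an}

Now let $x_n=a^n$, with the same noise and any real $\delta$. Transposition of
$\bX$ leaves the errors $r_j$ unchanged, so we may assume that $L\le K$.

Write $\bH=\sigma U_0V_0\tp$, where $U_0$ and $V_0$ are unit vectors with positive
coordinates, and put $\varepsilon=Na^{-N}$. Since $\sigma\ge a^{N-1}$ and
$\|\bE\|\le N$, we have $s/\sigma=1+O(\varepsilon)$. Equations \eqref{eq:svd} read
\[
sU=\sigma(V_0\tp V)U_0+\delta\bE V,\qquad sV=\sigma(U_0\tp U)V_0+\delta\bE\tp U .
\]
After a possible change of sign of the pair $(U,V)$, the first of them gives
$U=U_0+O(\varepsilon)$, and then the second gives $V=V_0+O(\varepsilon)$. So
Lemma~\ref{lem:identity} yields, in the spectral norm,
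\[
\Delta=\delta\big(\bE V_0V_0\tp+U_0U_0\tp\bE-(U_0\tp\bE V_0)\,U_0V_0\tp\big)
+O(N^2a^{-N}).
\]
This is the main term obtained in \cite[sect.~2]{IN17} from the perturbation
expansion.

In the rest of this section the rows $k$ and the columns $m$ are numbered from the
lower right corner, starting with zero. Then $r_j$ is the mean of $\Delta$ over
$k+m=N-1-j$. Denote
\[
\theta_N=(N-1)\xi+\varphi,\qquad \zeta=e^{-i\xi},\qquad
g=\frac{1-a^{-2}}{1-\zeta/a}\,.
\]
The entries of $\bE$ are $\re(e^{i\theta_N}\zeta^{k+m})$, and the coordinates of
$U_0$ and $V_0$ are proportional to $a^{-k}$ and $a^{-m}$. Since
$\sum_{k<M}(\zeta/a)^k\big/\sum_{k<M}a^{-2k}=g+O(a^{-M})$ and
$N^2a^{-N}=O(a^{-L})$, we obtain, uniformly in $k$ and $m$,
\begin{equation}\label{eq:entries}
\Delta[k,m]=\delta\re\Big(e^{i\theta_N}
\big(g\,\zeta^ka^{-m}+g\,a^{-k}\zeta^m-g^2a^{-k-m}\big)\Big)+O(a^{-L}).
\end{equation}

\subsection{The errors far from the end of the series}

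\begin{proposition}[{\cite[cor.~2.1]{IN17}}]
Uniformly in $j$,
\[
r_j=\begin{cases}
O\big(a^{-(L-j)}/(j+1)\big)&\text{for }0\le j<L,\\
O(1/L)&\text{for }L\le j<K,\\
O\big(1/(N-j)\big)&\text{for }K\le j<N.
\end{cases}
\]
In particular, $r_j\to0$ if $N-j\to\infty$.
\end{proposition}

\begin{proof}
By \eqref{eq:entries}, $\Delta[k,m]=O(a^{-k}+a^{-m})$. So the sum over any
anti-diagonal is $O(1)$. For $j<L$ it is $O(a^{-(L-j)})$, because then
$k,m\ge L-1-j$. In the three cases the anti-diagonal has $j+1$, $L$ and $N-j$
entries, which gives the bounds. The first bound is also $O(1/L)$, since
$(L-j)(j+1)\ge L$.
\end{proof}

\subsection{The last errors}

\begin{proposition}[{cf.\ \cite[sect.~2.2]{IN17}}]
For any fixed $\ell\ge0$,
\begin{equation}\label{eq:last}
r_{N-1-\ell}=\delta\re\big(c_\ell\,e^{i\theta_N}\big)+O(a^{-L}),\qquad
c_\ell=g\,a^{-\ell}\bigg(\frac{2}{\ell+1}\sum_{k=0}^{\ell}(a\zeta)^k-g\bigg),
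\end{equation}
and $c_\ell\ne0$. If $\delta\ne0$, then the sequence $r_{N-1-\ell}$ is bounded and
has no limit.
\end{proposition}

\begin{proof}
Averaging \eqref{eq:entries} over $k+m=\ell$ gives \eqref{eq:last}. Since
$|a\zeta-1|=|a-\zeta|$ and $|(a\zeta)^{\ell+1}-1|\ge a^{\ell+1}-1\ge(\ell+1)(a-1)$,
\[
\bigg|\frac{2}{\ell+1}\sum_{k=0}^{\ell}(a\zeta)^k\bigg|
\ge\frac{2(a-1)}{|a-\zeta|}
>\Big(1+\frac1a\Big)\frac{a-1}{|a-\zeta|}=|g| .
\]
Hence $c_\ell\ne0$. Finally, $e^{i\xi}\ne1$ and $e^{2i\xi}\ne1$. So the Ces\`aro
means of the sequence $\re(c_\ell e^{i\theta_N})$ tend to zero, while those of its
square tend to $|c_\ell|^2/2>0$. Such a sequence cannot converge.
\end{proof}

\begin{remark}
In the notation of \cite{IN17}, $c_\ell=G(a,\xi)\big(C_1(\ell)-iC_2(\ell)\big)$
and $|c_\ell|=D(\ell)$; the positivity of $D(\ell)$ is used there without proof.
The limit points for rational $\xi/2\pi$ and the arcsine law for irrational
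$\xi/2\pi$ are deduced from \eqref{eq:last} in \cite[prop.~2.3 and~2.4]{IN17},
using the periodicity or the equidistribution of $\theta_N$ modulo $2\pi$. We have
nothing to add to that step.
\end{remark}

\end{document}
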